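# A Short Proof of the Complement Theorem for Linear Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion showed that the feasible set of a linear probabilistic constraint with right-hand side $\alpha\neq0$ and level $p\in(0,1)$ is a point reflection of the closure of the complement of the feasible set for $-\alpha$ and $1-p$. He assumed an absolutely continuous distribution with full support and a surjective affine function of the decision vector. We give a short proof from first principles that needs only a connected support and an affine function with a zero. We also derive his classification of convex, nonempty and compact feasible sets for nondegenerate normal distributions and bijective affine functions, correcting two boundary cases and the case of dimension one.

**Key words.** chance constraints, feasible set, connected support, stochastic programming

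**Mathematics Subject Classification:** 90C15

## 1 Introduction

A decision $x\in\mathbb R^n$ often has to be fixed before the coefficients $\xi$ of a linear inequality are known. One then asks that the inequality hold with a prescribed probability:

$$P(\langle q(x),\xi\rangle\le\alpha)\ge p. \tag{1}$$

The choice $q(x)=x$ gives a deterministic right-hand side, while $q(x)=(x,-1)$ and $\alpha=0$ give a random one. For normal distributions and $p\ge 1/2$, convexity of such linear constraints goes back to Kataoka [5] and to van de Panne and Popp [8]. Henrion [2] studied the set $M_p^\alpha$ defined by (1) over the whole range of $p$ and $\alpha$. His first main result, which we call the *complement theorem*, is Theorem 2.1 of [2]. It states that if $\xi$ is absolutely continuous with full support and $q$ is affine and surjective, then there is a vector $d$ with

$$M_p^\alpha=\{d\}-\operatorname{cl}\big((M_{1-p}^{-\alpha})^c\big)\qquad\text{for all }\alpha\ne0,\ p\in(0,1). \tag{2}$$

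The only earlier proof known to us is the original one. It obtains continuity of the probability in (1) outside $q^{-1}(0)$ from results on set convergence [7], and uses absolute continuity to exchange strict and weak inequalities. A radial perturbation, chosen according to the sign of $\alpha$, then gives (2) outside $q^{-1}(0)$. A further argument, with subsequences and a closedness theorem from [9], deals with $q^{-1}(0)$.

The purpose of this note is to remove most of these steps. Taking a complement produces a strict inequality inside the probability, and we leave it strict. The reflected complement then has an exact description at every point and for every distribution. No continuity of the probability function is needed, hyperplanes may carry mass, and neither $q^{-1}(0)$ nor the sign of $\alpha$ requires a separate case. The only limit theorem used is continuity of a probability measure along decreasing events. In particular, absolute continuity turns out to be superfluous.

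The reflection and the radial perturbation are taken from [2], and the closedness argument is the standard Fatou argument. Our use of the support rests on the familiar fact that a distribution on the line without gaps has unique quantiles. The same idea occurs in the theory of halfspace depth, where Laketa and Nagy [6, Theorem 9] use it to compare strict and weak level sets of the depth function.

Section 2.1, together with Lemma 2.1, contains the whole proof of (2). Sections 2.2–2.4 cover the other principal results of [2], including the classification for normal distributions. There the geometric ideas are Henrion's, and the saving comes mainly from working with a single homogeneous function. No result of [2] is assumed.

## 2 Results

Let $\xi$ be a random vector in $\mathbb R^s$ on a probability space $(\Omega,\mathcal A,P)$, and let $q:\mathbb R^n\to\mathbb R^s$. For $\alpha\in\mathbb R$ and $p\in(0,1)$ put

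$$Z_x:=\langle q(x),\xi\rangle,\qquad M_p^\alpha:=\{x\in\mathbb R^n\mid P(Z_x\le\alpha)\ge p\}.$$

The support of $\xi$ is the smallest closed set that contains $\xi$ with probability one. The following fact is well known; compare [9, Prop. 3.1].

**Lemma 2.1** *Let $Y_x$, $x\in\mathbb R^n$, be real random variables such that $x\mapsto Y_x(\omega)$ is continuous for every $\omega$. Then $\{x\mid P(Y_x\le\alpha)\ge p\}$ is closed.*

**Proof.** Let points $x_k$ of this set converge to $x$. The events $\bigcup_{k\ge j}\{Y_{x_k}\le\alpha\}$ decrease with $j$ and have probability at least $p$. So their intersection has probability at least $p$, and on it $Y_x=\lim_k Y_{x_k}\le\alpha$. ■

### 2.1 Changing the sign of the right-hand side

**Theorem 2.1** *Let the support of $\xi$ be connected, and let $q$ be affine with $q(x_0)=0$ for some $x_0$. Then, with $d:=2x_0$,*

$$M_p^\alpha=\{d\}-\operatorname{cl}\big((M_{1-p}^{-\alpha})^c\big)\qquad\text{for all }\alpha\ne0,\ p\in(0,1).$$

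**Proof.** Put $U:=\{x\mid P(Z_x<\alpha)>p\}$. Since $Z_{d-x}=-Z_x$,

$$d-x\notin M_{1-p}^{-\alpha}\iff P(Z_x\ge\alpha)<1-p\iff x\in U.$$

The assertion therefore reads $M_p^\alpha=\operatorname{cl}U$. The set $M_p^\alpha$ contains $U$ and is closed by Lemma 2.1, so it contains $\operatorname{cl}U$.

Conversely, let $x\in M_p^\alpha$. Then

$$P(Z_x<\beta)>p\qquad\text{for every }\beta>\alpha. \tag{3}$$

Otherwise $p\le P(Z_x\le\alpha)\le P(Z_x<\beta)\le p$, and the disjoint closed sets

$$\{u\mid\langle q(x),u\rangle\le\alpha\},\qquad\{u\mid\langle q(x),u\rangle\ge\beta\}$$

carry the masses $p$ and $1-p$. The support then lies in their union and meets both, which contradicts its connectedness.

As $\alpha\neq0$, we have $\alpha/\beta>0$ for all $\beta>\alpha$ close to $\alpha$. For these $\beta$, the point $x_\beta:=x_0+\frac\alpha\beta(x-x_0)$ satisfies $Z_{x_\beta}=\frac\alpha\beta Z_x$, so (3) says precisely that $x_\beta\in U$. Letting $\beta\downarrow\alpha$ gives $x\in\operatorname{cl}U$. ■

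Since $\mathbb R^s$ is connected and a surjective $q$ has a zero, this contains Theorem 2.1 of [2] in full, with one vector $d$ for all $\alpha$ and $p$.

**Remark 2.1** The distribution may have atoms, and its support may be bounded or of lower dimension. The proof uses only that no open slab of mass zero has positive mass on both sides. This weaker property is called *contiguous support* in [6].

The condition $\alpha\ne0$ cannot be dropped: for $q(x)=x$ and a standard normal $\xi$ on the line, $M_{1/2}^0=\mathbb R$ has empty complement [2, Example 2.1]. Some condition on the support is needed as well, even if there is a density.

**Example 2.1** Let $n=s=1$ and $q(x)=x$, and let $\xi$ be uniform on $[-2,-1]\cup[1,2]$. Then $M_{1/2}^{1}=\mathbb R$, whereas $(M_{1/2}^{-1})^c=(-1,1)$. Hence (2) fails for every $d$.

### 2.2 Convexity

For a symmetric positive definite matrix $\Sigma$, write $\|y\|_\Sigma:=\langle y,\Sigma y\rangle^{1/2}$. Let $\xi$ be elliptically symmetric with parameters $\mu$ and $\Sigma$. This means that its characteristic function has the form $y\mapsto e^{i\langle\mu,y\rangle}\psi(\|y\|_\Sigma^2)$.

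Fix $y_0$ with $\|y_0\|_\Sigma=1$. The variable $\zeta:=\langle y_0,\xi-\mu\rangle$ has characteristic function $\tau\mapsto\psi(\tau^2)$, so it is symmetric. Comparing characteristic functions shows that $\langle y,\xi\rangle$ has the law of $\langle\mu,y\rangle+\|y\|_\Sigma\,\zeta$ for every $y$. With $\kappa:=\min\{t\mid P(\zeta\le t)\ge p\}$, we obtain the usual deterministic form of the constraint:

$$M_p^\alpha=q^{-1}(K),\qquad K:=\{y\in\mathbb R^s\mid h(y)\le\alpha\},\qquad h(y):=\kappa\|y\|_\Sigma+\langle\mu,y\rangle. \tag{4}$$

This includes the points with $q(x)=0$, where both conditions read $\alpha\ge0$.

**Proposition 2.1** *Let $\xi$ be elliptically symmetric as above. Suppose either that $q$ is affine, or that $q$ has nonnegative convex components and all entries of $\mu$ and $\Sigma$ are nonnegative. Then $M_p^\alpha$ is convex for all $\alpha$ and all $p>1/2$. If $\xi$ has a strictly positive density, this also holds for $p=1/2$.*

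**Proof.** For $t<0$, symmetry gives $2P(\zeta\le t)=1-P(|\zeta|<|t|)\le1$, with strict inequality if the density is strictly positive. Thus $\kappa\ge0$ in the stated ranges of $p$, and $h$ is convex. This settles the affine case. In the other case $h$ is also nondecreasing in each coordinate on $\mathbb R^s_+$. So, for $\lambda\in[0,1]$,

$$h\big(q(\lambda x+(1-\lambda)x')\big)\le h\big(\lambda q(x)+(1-\lambda)q(x')\big)\le\lambda h(q(x))+(1-\lambda)h(q(x')).$$

Hence $h\circ q$ is convex. ■

According to [2], the affine case of this proposition is due to Kan [4].

For the rest of Sections 2.2 and 2.3, let $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. Then $\kappa=\Phi^{-1}(p)$, where $\Phi$ is the standard normal distribution function. Put $r:=\|\mu\|_{\Sigma^{-1}}$. Let $w:=\Sigma^{-1}\mu/r$ if $\mu\ne0$, and let $w$ be any vector with $\|w\|_\Sigma=1$ otherwise. The Cauchy–Schwarz inequality and direct substitution give

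$$(\kappa-r)\|y\|_\Sigma\le h(y)\le(\kappa+r)\|y\|_\Sigma,\qquad h(\pm tw)=(\kappa\pm r)t\quad(t\ge0). \tag{5}$$

In particular, $\sup h$ is $0$ if $\kappa\le-r$ and $+\infty$ otherwise. Therefore

$$K=\mathbb R^s\iff\alpha\ge0\ \text{ and }\ \kappa\le-r. \tag{6}$$

The next proposition treats levels below $1/2$; see also [3] for nonconvexity in this range.

**Proposition 2.2** *Let $\xi$ be normal as above, let $q$ be affine and surjective, and let $p<1/2$. For $s\ge2$, the set $M_p^\alpha$ is convex if and only if $\alpha\ge0$ and $\kappa\le-r$. For $s=1$, it is convex if and only if $\alpha\ge0$ or $\kappa\ge-r$.*

**Proof.** Here $\kappa<0$, and $M_p^\alpha$ is convex exactly when $K$ is. Suppose that $h(v)<0$ and $h(-v)<0$ for some $v$. For every $y$ we then have

$$h(y\pm tv)=t\,h(y/t\pm v)\to-\infty\qquad(t\to\infty),$$

so $y$ is the midpoint of two points of $K$. Thus $K$ is convex if and only if $K=\mathbb R^s$, which is decided by (6).

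If $s\ge2$, any $v\ne0$ orthogonal to $\mu$ will do. If $s=1$ and $\kappa<-r$, take $v=w$. In the remaining case, $s=1$ and $-r\le\kappa<0$, the function $t\mapsto h(tw)=\kappa|t|+rt$ is nondecreasing on $\mathbb R$, so $K$ is convex. ■

### 2.3 Nonemptiness and compactness

**Proposition 2.3** *Let $\xi$ be normal as above. The set $K$ is nonempty if and only if $\alpha\ge0$ or $\kappa<r$. It is compact if and only if either $\kappa>r$, or $\kappa=r$ and $\alpha<0$.*

**Proof.** The set $K$ is closed, and (5) decides every case.

- If $\kappa<r$, then $-tw\in K$ for all large $t$.
- If $\kappa\ge r$ and $\alpha<0$, then $K=\emptyset$, because $h\ge0$.
- If $\kappa=r$ and $\alpha\ge0$, then $-tw\in K$ for all $t\ge0$.
- If $\kappa>r$ and $\alpha\ge0$, then $0\in K$, and $\|y\|_\Sigma\le\alpha/(\kappa-r)$ on $K$. ■

We can now state the classification. Let $\mathcal R^{\rm conv}$, $\mathcal R^{{\rm non}\emptyset}$ and $\mathcal R^{\rm comp}$ be the sets of $(p,\alpha)\in(0,1)\times\mathbb R$ for which $M_p^\alpha$ is convex, nonempty and compact, respectively.

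**Theorem 2.2** *Let $q:\mathbb R^n\to\mathbb R^n$ be affine and bijective, let $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and put $p_\pm:=\Phi(\pm\|\mu\|_{\Sigma^{-1}})$. Then*

$$\begin{aligned}
\mathcal R^{\rm conv}&=\begin{cases}\big((0,p_-]\times[0,\infty)\big)\cup\big([\tfrac12,1)\times\mathbb R\big)&\text{if }n\ge2,\\[2pt]
\big((0,1)\times[0,\infty)\big)\cup\big([p_-,1)\times\mathbb R\big)&\text{if }n=1,\end{cases}\\[4pt]
\mathcal R^{{\rm non}\emptyset}&=\big((0,1)\times[0,\infty)\big)\cup\big((0,p_+)\times(-\infty,0)\big),\\[4pt]
\mathcal R^{\rm comp}&=\big([p_+,1)\times(-\infty,0)\big)\cup\big((p_+,1)\times[0,\infty)\big).
\end{aligned}$$

**Proof.** An affine bijection preserves all three properties. Apply (4) and Propositions 2.1–2.3, noting that $\kappa=\Phi^{-1}(p)$ is strictly increasing and takes the values $-r,0,r$ at $p_-,\frac12,p_+$. ■

**Remark 2.2** The statement differs from Theorem 2.2 in the preprint version of [2] in three places.

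1. For $p=p_+$ and $\alpha<0$, the feasible set is empty. This agrees with Proposition 2.3 of [2], but the theorem there lists these pairs as nonempty.
2. For $p>p_+$ and $\alpha=0$, the feasible set is a single point. This agrees with Proposition 2.4 of [2], but the theorem there omits these pairs from the compact region.
3. The convexity formula of [2] needs $n\ge2$ unless $\mu=0$. For example, $\xi\sim\mathcal N(1,1)$, $q(x)=x$ and $p=\Phi(-1/2)$ give the convex set $M_p^0=(-\infty,0]$, although $p_-<p<1/2$.

The formulas in [2] also display the endpoints $p=0,1$, which lie outside the definition of $M_p^\alpha$ there and here. If the definition is extended to them, then $M_0^\alpha=\mathbb R^n$, while $M_1^\alpha$ equals $q^{-1}(0)$ for $\alpha\ge0$ and is empty for $\alpha<0$.

### 2.4 Application to joint probabilistic constraints

We finally recover Theorems 2.3 and 2.4 and Corollary 2.2 of [2], using Henrion's comparison with a single row. For a random $m\times n$ matrix $\Xi$, a vector $a\in\mathbb R^m$, a mapping $q:\mathbb R^n\to\mathbb R^n$ and $p\in(0,1)$, let

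$$M:=\{x\in\mathbb R^n\mid P(\Xi q(x)\le a)\ge p\}.$$

**Corollary 2.1** *Let the rows of $\Xi$ be $\xi_i\sim\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i$ positive definite, and put $p_i:=\Phi(\|\mu_i\|_{\Sigma_i^{-1}})$.*

1. *If $a_i<0$ and $p\ge p_i$ for some $i$, then $M$ is empty.*
2. *If $q$ is a homeomorphism and $p>\min_i p_i$, then $M$ is compact.*
3. *If $q(x)=x$, $a\ge0$ and $p>\min_i p_i$, then every lower semicontinuous function attains its minimum on $M$.*

**Proof.** Let $K_i$ be the set $K$ of (4) for $\xi_i$ and $a_i$. Then $M\subseteq q^{-1}(K_i)$ for every $i$. By Proposition 2.3, some $K_i$ is empty in case 1, and some $K_i$ is compact in case 2. In case 2 the set $q^{-1}(K_i)$ is then compact, and $M$ is closed by Lemma 2.1 with $Y_x=\max_j(\langle q(x),\xi_j\rangle-a_j)$ and $\alpha=0$. In case 3 the compact set $M$ contains $0$, so the Weierstrass theorem applies. ■
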